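\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[totalwidth=400pt, totalheight=600pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\NP}{\mathbf{NP}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\title{On strategy-proofness at almost every profile:\\
efficient exchange with bounded endowments\\ and lexicographic preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents own several indivisible goods and trade without money, no rule is Pareto-efficient, individually rational and strategy-proof. One response is to use Top Trading Cycles (TTC) and rely on the hardness of manipulating it. Phan and Purcell showed that this protection disappears when endowments have bounded size. We show that in this regime manipulation can be made rare instead.

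Let each of $n$ agents own between two and $k$ goods, with $k$ fixed, and let preferences be lexicographic. We give a polynomial-time rule that is efficient and individually rational at \emph{every} profile, and under which \emph{no agent has any beneficial misreport} outside an $O(n^{-\varepsilon})$ fraction of profiles, for some $\varepsilon>0$. With at least three goods per agent the fraction is $(\log n)^{O(1)}/n$. Conversely, every efficient and individually rational rule can be manipulated by an explicit misreport at an $\Omega(n^{-3})$ fraction of profiles. The least possible fraction is therefore $n^{-\Theta(1)}$, whether or not agents are computationally bounded. Both bounds extend to independent, non-identical preferences that satisfy a smoothness condition. In contrast, TTC is manipulable at a constant fraction of profiles when everyone owns $k$ goods. Our rule uses the freedom, present in the standard model, to change the number of goods an agent holds.
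\end{abstract}

\section{Introduction}

Employees who swap shifts, or laboratories that swap time on an instrument, each hold several indivisible goods and cannot pay one another. We would like a rule for such a market to be \emph{Pareto-efficient}, \emph{individually rational} and \emph{strategy-proof}. S\"onmez \cite{Sonmez} proved that these properties are incompatible once an agent owns two goods. The conflict persists when preferences are lexicographic \cite{Todo}.

Fujita et al.\ \cite{Fujita} kept the first two properties and replaced the third by computational hardness. They showed that, on the lexicographic domain, Top Trading Cycles (TTC) is $\NP$-hard to manipulate. Phan and Purcell \cite{PP} then asked what happens when each agent owns at most $k$ goods. They proved that manipulation is $\W[1]$-hard in $k$, but takes polynomial time for every fixed $k$. So hardness gives TTC no protection when endowments are small.

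All of these results concern the worst case. A designer also needs to know \emph{how often} somebody can profit from a lie, and how rare this can be made by choosing the rule well. Call a profile \emph{manipulable} if at least one agent has a beneficial misreport there. The agent may know all the other preferences and have unlimited computing power. Suppose that every agent owns between two and $k$ goods, where $k$ is fixed, and that a lexicographic profile is drawn uniformly at random. We prove the following.

\begin{itemize}
\item There is a polynomial-time rule, efficient and individually rational at all profiles, for which the profile is manipulable with probability $O(n^{-\varepsilon})$, where $\varepsilon=\varepsilon(k)>0$. If agents own at least three goods, the probability can be made $(\log n)^{O(1)}/n$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item For every efficient and individually rational rule, the probability is $\Omega(n^{-3})$, and the misreports that witness this are easy to find (Theorem~\ref{thm:lower}).
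\item Under TTC, when all agents own $k$ goods, each agent gains with probability $\Omega(1/k)$ just by interchanging her two best goods (Proposition~\ref{prop:ttc}).
\end{itemize}

Thus the three properties can be had together at almost every profile, with no appeal to hardness. Moreover, no hardness result for any rule can push the frequency of successful manipulation below an inverse polynomial. The first two statements also hold when goods differ in popularity and agents differ in their tastes, as long as preferences are independent and smooth in the sense of Section~\ref{sec:prelim}.

Our rule is not \emph{balanced}. At a typical profile, $r$ designated agents receive one good fewer than they brought, and one agent collects the $r$ surplus goods. For the $O(n^{-\varepsilon})$ bound we can take $r=o(n)$. At atypical profiles the sizes of bundles may change further. This is allowed in the model of \cite{Sonmez,Todo,Fujita,PP}, but not in every application, and we do not know whether it can be avoided. We also make no claim that the rule selects from the core, as TTC does.

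The difficulty lies in the atypical profiles. It is natural to use a serial dictatorship and to patch it when individual rationality fails. But an agent whose good was taken by an earlier dictator can force the patch, by claiming that good as her favourite. The exceptional profiles may be rare, yet they are one lie away from the typical ones. At such a profile the rule must still be exactly efficient. It must also avoid rewarding the liar, without knowing who she is.

\subsection*{Related Literature}

The housing market and TTC go back to Shapley and Scarf \cite{SS}, who credit the algorithm to Gale. With several goods per agent, one line of work keeps strategy-proofness and weakens efficiency \cite{Papai}. Another keeps efficiency and rules out only special misreports, such as truncating the list or dropping a good, and characterises TTC in this way \cite{APT,CF}. We allow all misreports and bound the set of profiles at which one of them succeeds.

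Hardness as a barrier to manipulation was proposed for voting in \cite{BTT}. Its worst-case nature was criticised in \cite{CS}. The quantitative Gibbard--Satterthwaite theorems \cite{FKKN,IKM,MR} show that voting rules that are far from the non-manipulable ones can be manipulated easily at an inverse polynomial fraction of profiles. Theorem~\ref{thm:lower} is an elementary counterpart for exchange. Most of our work goes into the opposite bound.

The closest result in spirit is that of C\'ordoba and Hammond \cite{CH}. For smooth random economies with divisible goods, they construct asymptotically Walrasian mechanisms that use one balancing agent and are manipulable with generically vanishing probability. Our agent $n$ plays a similar role. Other large-market results give approximate or high-probability incentive guarantees in models with many agents of each type \cite{AB,NTV}. For exchange with endowments, \cite{JNT} obtains strategy-proofness in the large with approximate feasibility. In our setting every good is unique, and feasibility, efficiency and individual rationality hold exactly.

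We borrow several tools. Deferred acceptance \cite{GS} with top priority for owners is studied for single goods in \cite{GK}. That unclaimed goods keep rejection chains short is the insight of \cite{IM,KP}. Our bound on the spread of a perturbation resembles the dependency bounds of \cite{NO}. Designing the outcome at inconsistent reports so as to deter deviations is standard in implementation theory \cite{Maskin}. Revealing preferences gradually during TTC follows \cite{FP}.

\section{Preliminaries}\label{sec:prelim}

The agents are $N=\{1,\ldots,n\}$, with $n\ge2$, and $\cO$ is a set of $m$ goods. An \emph{allocation} gives each good to one agent, and puts no restriction on the sizes of bundles. The \emph{endowment} $\omega$ is a publicly known allocation with $1\le|\omega_i|\le k$ for all $i$. Agent $i$ \emph{owns} the goods of $\omega_i$, and all other goods are \emph{foreign} to her.

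\paragraph*{Preference domain}

Each agent has a strict ranking $R_i$ of the goods and compares bundles \emph{lexicographically}. Of two different bundles, she prefers the one containing the best good on which they differ. We will often use the following consequence.

\begin{observation}\label{obs:ir}
If a bundle contains a foreign good $g$, together with every good of $\omega_i$ that agent $i$ prefers to $g$, then she prefers that bundle to $\omega_i$.
\end{observation}

\paragraph*{Properties of rules}

An allocation is \emph{individually rational} (IR) if everyone weakly prefers her bundle to her endowment. It is \emph{Pareto-efficient} (PE) if no other allocation is weakly preferred by everyone. A \emph{rule} $\phi$ maps profiles $R=(R_i)_{i\in N}$ to allocations, and is PE or IR if its output always is. A misreport $R_i'$ is \emph{beneficial} at $R$ if agent $i$, judging by $R_i$, strictly prefers $\phi_i(R_i',R_{-i})$ to $\phi_i(R)$.

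\begin{observation}\label{obs:pe}
Suppose the goods can be ordered so that the holder of each good prefers it to all later goods. Then the allocation is PE.
\end{observation}

Indeed, in any other allocation, the first good that changes hands leaves its former holder worse off.

\paragraph*{Top Trading Cycles}

TTC can start from any allocation $y$. Each remaining good points to the best remaining good of its holder in $y$. A cycle is chosen, each holder on it receives the good pointed to, and the goods on the cycle are removed. This is repeated until no goods remain. The outcome does not depend on the order in which cycles are chosen. An agent occurs at most once on a cycle, and she receives a good at least as good as the one she gives up. With Observation~\ref{obs:pe} this yields the following.

\begin{observation}\label{obs:ttc}
The outcome of TTC from $y$ is PE, is weakly preferred to $y$ by everyone, and has the same bundle sizes as $y$. If $y$ is PE, then the outcome is $y$.
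\end{observation}

\paragraph*{Deferred acceptance}

Let $M=N\setminus\{n\}$. Suppose that each $h\in M$ has a quota $q_h\le k$ and a \emph{list}, which is an initial segment of her ranking. At each good the owner has the highest priority, and the other agents follow in increasing order of index. Given a set of proposals, a good is \emph{closed} to $h$ if an agent of higher priority at that good proposes to it. Otherwise it is \emph{open} to $h$.

The \emph{run} on $S\subseteq M$ starts with no proposals. It adds a proposal of $h\in S$ to a good $g$ on her list whenever fewer than $q_h$ of the goods she prefers to $g$ are open to her. New proposals can only close goods. Hence the final set of proposals is the least set to which nothing can be added.

A good that receives proposals is \emph{held} by the proposer of highest priority. Thus $h$ holds the $q_h$ best open goods on her list, in which case she \emph{fills her quota}, or all of them if there are fewer. The goods with no proposal form the \emph{pool}. We say that $h$ \emph{envies} $h'\ne h$ if she proposes to a good that $h'$ holds. A \emph{reclaimer} is an agent who proposes to, and therefore holds, a good she owns.

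For the run on $M$ at profile $R$, we write $z_h$ for the bundle of $h$ and $Q(R)$ for the pool. We write $Q(R_{-i})$ for the pool of the run on $M\setminus\{i\}$. For $i\in M$, let $A_i$ be the set of goods open to $i$ in that run. It depends only on $R_{-i}$.

\begin{observation}\label{obs:da}
\begin{enumerate}
\item[(a)] Adding an agent to a run preserves all proposals and removes at most $k$ goods from the pool.
\item[(b)] Whatever $i\in M$ reports, her bundle, her endowment and the pool are subsets of $A_i$.
\item[(c)] If $h$ envies $h'$, then $h'<h$ or $h'$ is a reclaimer.
\end{enumerate}
\end{observation}

For the count in (a), note that the other agents have fewer open goods, so none of them holds more goods than before.

\paragraph*{Random economies}

Let $\Delta\ge1$. A random profile is \emph{$\Delta$-smooth} if it is generated as follows. There are independent, continuously distributed \emph{scores} $\xi_{ig}\in[0,1]$ with
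\[
t/\Delta\le\Pr[\xi_{ig}\le t]\le\Delta t\qquad(0\le t\le1),
\]
and agent $i$ ranks the goods in increasing order of $\xi_{ig}$. The uniform distribution on profiles is the case $\Delta=1$. Another example lets each agent draw her ranking without replacement, using her own weights $w_{ig}\in[1,\Delta]$. To see this, take $\Pr[\xi_{ig}\le t]=1-(1-t)^{w_{ig}}$. From now on, implied constants may depend on $k$ and $\Delta$.

\begin{observation}\label{obs:order}
Fix an agent, a set $B$ of $s$ goods, and two goods $g,g'\notin B$. She prefers $g$ to her $j$th best good of $B$ with probability at most $\Delta^2j/(s+1)$. She prefers both $g$ and $g'$ to all of $B$ with probability at most $2\Delta^4/s^2$.
\end{observation}

This holds because each score is stochastically dominated by $\Delta$ times a uniform variable. The $j$th smallest score on $B$ therefore has mean at most $\Delta j/(s+1)$, and the smallest has second moment at most $2\Delta^2/s^2$.

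\section{The Main Result}

Choose an integer $r$ with $1\le r\le n/2$, and suppose that agents $1,\ldots,r$ own at least two goods each. We call them \emph{short}. Let $r_2$ be the number of short agents who own exactly two goods, and put $\lambda=n/r$. We will define a rule $\phi^r$, which does not depend on the distribution of preferences.

\begin{theorem}\label{thm:main}
The rule $\phi^r$ runs in polynomial time and is PE and IR at every lexicographic profile. For all $k\ge2$ and $\Delta\ge1$ there is a constant $c$ with the following property. If every agent owns between $1$ and $k$ goods and $R$ is $\Delta$-smooth, then with probability at least
\[
1-\frac{(\lambda\ln n)^c}{n}-\frac{r_2(\ln n)^c}{n}
\]
both of these statements hold.
\begin{enumerate}
\item No agent has a beneficial misreport at $R$.
\item Each short agent receives one good fewer than she owns, agent $n$ receives $r$ more, and every other agent receives as many as she owns.
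\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $k$ and $\Delta$, let every agent own between $1$ and $k$ goods, and let the profile be $\Delta$-smooth. If at least half of the agents own two or more goods, then some polynomial-time PE and IR rule is manipulable with probability $O(n^{-\varepsilon})$, where $\varepsilon=\varepsilon(k,\Delta)>0$. If at least half own three or more goods, then some such rule is manipulable with probability $(\log n)^{O(1)}/n$.
\end{corollary}

\begin{proof}
Number the agents so that those with the largest endowments come first. For the first statement take $r=\lceil n^{1-\delta}\rceil$ with $\delta=1/(c+1)$, and $\varepsilon=\delta/2$. For the second take $r=\lfloor n/2\rfloor$, so that $r_2=0$ and $\lambda\le3$.
\end{proof}

\paragraph*{The rule}

Put
\[
\ell=\lceil\ln^2n\rceil,\qquad K=\ell^5,\qquad D=\lceil\lambda\ell^6\rceil .
\]
The list of every agent, including $n$, consists of her $D$ best reported goods (all goods if $D>m$). Set $q_h=|\omega_h|-1$ if $h$ is short, and $q_h=|\omega_h|$ otherwise. The pool of any run then has at least $r$ goods.

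The \emph{default allocation} gives $z_h$ to each $h\in M$ and the pool to agent $n$. A profile is \emph{settled} if everyone in $M$ fills her quota, the envy relation is acyclic, and the default allocation is IR. An agent is \emph{regular} if her list contains at least $K$ pool goods and no good that she owns.

\medskip
\noindent{\bf Rule $\phi^r$}

\noindent{\bf Input:} The endowment and a reported profile.

\noindent{\bf Output:} An allocation.

\begin{enumerate}
\item Run deferred acceptance on $M$. If the profile is settled, let $y$ be the default allocation and go to Step~\ref{st:ttc}.

\item\label{st:freeze} Let $T$ be the smallest set of agents such that:
\begin{enumerate}
\item $T$ contains $n$, all reclaimers, and all agents of $M$ who do not fill their quotas;
\item if $j\in T$ is not regular, then $T$ contains everyone who proposes to a good of $\omega_j$.
\end{enumerate}
The members of $T$ who are not regular are \emph{keepers}. A keeper $j$ is \emph{plain} if her list contains at least $K$ pool goods, no good owned by another keeper, and, in case she is short, fewer than $q_j$ of her own goods. A pool good is \emph{free} if no keeper owns it.

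\item\label{st:serve} Assign goods to the members of $T$ as follows.
\begin{enumerate}
\item Each keeper who is not plain gets her endowment.
\item In increasing order, each plain keeper $j$ takes the $q_j$ best among her own goods and the remaining free goods.
\item In increasing order, each regular $j\in T$ takes her $q_j$ best remaining free goods.
\end{enumerate}
Let $F$ be the set of goods assigned in this step.

\item\label{st:rest} Each $h\notin T$ gets $z_h$. Let $Y$ be the set of agents outside $T$ from whom a path in the envy relation leads to $T$, and let $U=F\cup\bigcup_{h\in Y}z_h$. Let $X$ be the set of goods still unassigned. Give each $x\in X$ to the last regular agent of $M$ who prefers $x$ to every good in $U$. Call the resulting allocation $y$. If Step~\ref{st:serve} or this step cannot be completed, or if $y$ is not IR, put $y=\omega$ instead.

\item\label{st:ttc} Return the outcome of TTC from $y$.
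\end{enumerate}

The rule runs in polynomial time. Since $y$ is always IR, Observation~\ref{obs:ttc} shows that the rule is PE and IR. It remains to study incentives.

The plan is to keep every agent $i$ inside the set $A_i$, which she cannot influence. At a settled profile she gets the best part of that set. At an unsettled profile, efficiency may require that somebody be given more. Step~\ref{st:rest} directs those gains to agents at the very end of the order, who, as we will see, cannot have caused the trouble.

\begin{lemma}\label{lem:settled}
At a settled profile, $\phi^r$ returns the default allocation, and each $i\in M$ receives her $q_i$ best goods of $A_i$.
\end{lemma}

\begin{proof}
Order $M$ so that every agent comes after those she envies, and put $n$ last. Order the goods by their holders, and within a bundle by the holder's ranking. Observation~\ref{obs:pe} shows that the default allocation is PE, so TTC does not change it.

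Fix $i\in M$. We show by induction along this order that every proposal of an agent $h$ preceding $i$ is also made in the run without $i$. Suppose $h$ proposes to $g$. Any better good that is closed to $h$ is held by an agent she envies. That agent has higher priority at the good and, by induction, also proposes to it in the run without $i$. So fewer than $q_h$ goods above $g$ are open to $h$ in that run, and she proposes to $g$ there too.

For the same reason, every good that $i$ proposes to and does not hold lies outside $A_i$. Since $z_i\subseteq A_i$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:repair}
Suppose the profile is not settled and $2k|T|\le K$. Then Step~\ref{st:serve} can be completed, and an agent who takes free goods takes them from her $K$ best pool goods. Suppose also that Step~\ref{st:rest} finds a recipient for every good in $X$. Then the allocation it builds is IR, and in Step~\ref{st:ttc}:
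\begin{enumerate}
\item[(a)] no good of $z_h$, for $h\notin T$, changes hands;
\item[(b)] goods of $F$ are exchanged only for goods of $F$;
\item[(c)] no good taken by a plain keeper changes hands.
\end{enumerate}
\end{lemma}

\begin{proof}
When an agent chooses in Step~\ref{st:serve}, at most $2k|T|-k\le K-k$ pool goods are owned by keepers or already taken. So at least $k$ of her $K$ best pool goods are free and available, and everything she takes is on her list. The set $F$ consists of pool goods and goods owned by keepers. By Step~\ref{st:freeze}, no agent outside $T$ proposes to a good of $F$. In particular, no good is assigned twice.

An agent outside $T$, or a regular member of $T$, gets a foreign good that she prefers to all her own goods. A plain keeper either gets her whole endowment or gets a foreign good along with all the own goods that she prefers to it. For a short plain keeper the second case applies, because her list has fewer than $q_j$ of her own goods. The other keepers get their endowments. Extra goods from $X$ do no harm, so the allocation is IR by Observation~\ref{obs:ir}.

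Divide the goods into four tiers:
\[
1:\ \bigcup_{h\notin T\cup Y}z_h,\qquad 2:\ X,\qquad 3:\ \bigcup_{h\in Y}z_h,\qquad 4:\ F.
\]
Suppose the holder of $g$ in $y$ prefers $g'$ to $g$. We claim that the tier of $g'$ is at most that of $g$. If $g$ is in tier 1 or 3, its holder $h$ proposes to $g'$, so $g'\notin F$. If $g$ is in tier 1, then $h$ envies nobody in $T\cup Y$, so $g'$ is in tier 1. If $g$ is in tier 2, then $g'\notin U$ by the choice of recipient. This proves the claim.

Consequently every trading cycle lies within one tier, which gives (b). Along a cycle of length at least two in tier 1 or 3, each holder would envy the next. None of them is a reclaimer, so their indices would decrease all the way round by Observation~\ref{obs:da}(c). This gives (a).

Finally, suppose a plain keeper prefers a good of $F$ held by someone else to one that she took. That good is on her list, so no other keeper owns it. It must be a free good taken by an earlier plain keeper. Indices decrease again, which gives (c).
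\end{proof}

\paragraph*{A shadow run}

From now on $R$ is the true, $\Delta$-smooth profile. Call a quantity \emph{moderate} if it is at most $(\lambda\ln n)^{O(1)}$. The probability bound in Theorem~\ref{thm:main} is trivial unless $(\lambda\ln n)^c<n$. By choosing $c$ large, we may therefore assume that $n$ is large and that the moderate quantities below are at most $n^{1/3}$. In particular $r\ge n^{2/3}$.

We must control the runs produced by all misreports at once. We do so by comparing them with a single serial dictatorship. Say that agent $h$ \emph{likes} $g$ if $\xi_{hg}\le2\Delta D/m$. Say that $h\in M$ \emph{wants} $g$ if $\xi_{hg}\le\ell/(r+n-h)$. Let $J$ be the set of agents who like one of their own goods, and $J_0$ the set of agents who want one of their own goods. Let $Z=\bigcup_{j\in J}\omega_j$.

Suppose $|J|\le\ell D$. The \emph{shadow run} starts with $B_1=\cO\setminus Z$. For $h=1,\ldots,n-1$, define the following sets using the true ranking of $h$:
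\begin{itemize}
\item $C_h$ and $W_h$ consist of her $q_h$ and her $2k$ best goods of $B_h\setminus\omega_h$, respectively;
\item $L_h$ consists of all foreign goods that are at least as good as the worst good of $W_h$;
\item $B_{h+1}=B_h\setminus C_h$.
\end{itemize}
Since $m=r+\sum_{h\in N}q_h$ and $|Z|+k\le r/2$, we have $|B_h\setminus\omega_h|\ge(r+n-h)/2$.

Let $\mathcal F_h$ denote the following information: the scores that all agents give to their own goods, and all scores of the agents before $h$. It determines $B_h$, and it is independent of the scores that $h$ gives to foreign goods. By Observation~\ref{obs:order}, every good $g$ satisfies
\begin{equation}\label{eq:hit}
\Pr[g\in L_h\mid\mathcal F_h]\le\frac{4k\Delta^2}{r+n-h}.
\end{equation}

Next we follow a perturbation through the shadow run. Choose some goods and some agents of $M$ as \emph{seeds}, and let $G_1$ be the set of seed goods. Agent $h$ is \emph{touched} if she is a seed or if $L_h\cap G_h\ne\emptyset$. In that case $G_{h+1}=G_h\cup W_h$, and otherwise $G_{h+1}=G_h$. By induction on $h$, an agent is touched by a set of seeds if and only if she is touched by one of them alone.

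Define the moderate quantities
\[
\Lambda=(1+\lambda)^{8k^2\Delta^2},\qquad u=\lceil3\ell\Lambda\rceil,\qquad v=5k^2\ell Du,\qquad H=2\ell v^2 .
\]
Agents $n-H,\ldots,n-1$ are called \emph{late}. We say that the scores are \emph{typical} if the following conditions hold.

\begin{enumerate}
\item[(T1)] $|J|\le\ell D$ and $|J_0|\le\ell^2$, and each good is wanted by at most $\ell^2$ agents.
\item[(T2)] Every agent likes all the goods on her list. Every $h\in M$ wants all the goods in $W_h$, and every good she wants is on her list.
\item[(T3)] The list of every agent $h$ contains at least $K+2k$ goods of $Q(R_{-h})$.
\item[(T4)] No short agent $j\in J_0$ likes $q_j$ or more of her own goods.
\item[(T5)] No member of $J$ likes a good owned by another member of $J$. No agent $i$ both likes a good owned by a member of $J\setminus\{i\}$ and owns a good liked by a member of $J\setminus\{i\}$.
\item[(T6)] Neither $n$ nor any late agent is in $J$. For every set $U$ of at most $v$ goods and every $x\notin U$, at least two late agents prefer $x$ to all of $U$.
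\item[(T7)] Any single seed touches at most $u$ agents. When the seeds are the goods of $Z$ and the agents of $J\cap M$, we have $L_j\cap G_j=\emptyset$ for all $j\in J\cap M$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
The scores fail to be typical with probability at most $(\lambda\ln n)^{O(1)}/n+O(r_2\ell/n)$.
\end{lemma}

\begin{proof}
Call a probability \emph{negligible} if it is $e^{-\Omega(\ell)}$. A union of polynomially many negligible events is negligible. An agent likes a given good with probability between $2D/m$ and $p=2\Delta^2D/m$. We will also use
\[
\sum_{h\in M}\frac1{r+n-h}\le\ln(1+\lambda).
\]

(T1) The counts are sums of independent indicators. The first has mean $O(D)$ and the others have mean $O(\ell\ln n)$. By Chernoff bounds, failure is negligible. Statements about the shadow run are understood to be restricted to the event $|J|\le\ell D$.

(T2) In expectation an agent likes at least $2D$ goods and wants at most $k\Delta\lambda\ell\le D/2$ goods. Given $\mathcal F_h$, agent $h$ wants at least $\ell/(2\Delta)$ goods of $B_h\setminus\omega_h$ in expectation. Chernoff bounds apply again.

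(T3) The set $Q(R_{-h})$ has at least $r$ goods and is independent of the scores of $h$. Consider the goods to which $h$ gives a score of at most $D/(2\Delta m)$. Their expected number is at most $D/2$, so they are all on her list, except with negligible probability. The expected number of them in $Q(R_{-h})$ is at least $rD/(2\Delta^2m)=\Omega(\ell K)$. So failure is negligible.

(T4) A short agent with $q_j=1$ is in $J_0$ with probability $O(\ell/n)$. One with $q_j\ge2$ likes two of her own goods with probability $O(p^2)$. The total is $O(r_2\ell/n+D^2/n)$.

(T5) A violation involves two agents and three distinct scores, or three agents and four distinct scores, each score being that of a liked good. The probability is $O(n^2p^3+n^3p^4)=O(D^4/n)$.

(T6) The first part fails with probability $O(Hp)$. For the second it suffices to consider $|U|=v$. With $t=1/(2\Delta v)$, a given agent prefers $x$ to all of $U$ with probability at least $(t/\Delta)(1-v\Delta t)=1/(4\Delta^2v)$. Split the late agents into two halves. A given half contains no such agent with probability at most $e^{-\ell v/(4\Delta^2)}$. Summed over the at most $m^{v+1}$ pairs $(U,x)$, this is negligible.

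(T7) Fix a single seed. Let $V_h$ be one plus the number of touched agents before $h$, not counting the seed. Then $|G_h|\le2kV_h$. By \eqref{eq:hit}, given $\mathcal F_h$, the variable $V_h$ increases by one with probability at most $\gamma_hV_h$, where $\gamma_h=8k^2\Delta^2/(r+n-h)$. Such an increase multiplies the product $V_h(V_h+1)\cdots(V_h+\ell-1)$ by $1+\ell/V_h$. So each step multiplies the expectation of this product by at most $1+\ell\gamma_h$, and
\[
\E[V_n^\ell]\le\ell!\prod_{h\in M}(1+\ell\gamma_h)\le(\ell\Lambda)^\ell .
\]
Markov's inequality gives $\Pr[V_n>u]\le3^{-\ell}$. There are fewer than $m+n$ single seeds, so failure of the first part is negligible.

When the first part holds, the at most $(k+1)\ell D$ seeds of the second part give $|G_h|\le v$ for all $h$. Both $J$ and $G_j$ are determined by $\mathcal F_j$. By \eqref{eq:hit}, the probability that some $j\in J\cap M$ has $|G_j|\le v$ and $L_j\cap G_j\ne\emptyset$ is $O(\ell Dv/r)$. This is a moderate quantity divided by $n$.
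\end{proof}

The next lemma is deterministic. Consider the run on $M$ in which either everybody is truthful, or one agent $i\in M$ makes an arbitrary report. Call the agents of $M$ other than $i$ \emph{sincere}. Let $z_*=z_i$, or let $z_*=\emptyset$ if there is no such agent $i$.

\begin{lemma}\label{lem:compare}
Suppose the scores are typical.
\begin{enumerate}
\item[(a)] Every sincere agent $h$ fills her quota and proposes only to goods at least as good as the worst good of $W_h$. In particular she proposes only to goods she wants.
\item[(b)] Suppose the seeds include the goods of $Z\cup z_*$, the agents of $J$, and $i$ if there is one. If $h$ is sincere and $L_h\cap G_h=\emptyset$, then she envies only untouched agents $h'<h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $E_h=Z\cup z_*\cup\bigcup_{h'<h}z_{h'}$. A good that is closed to $h$ is held by an earlier agent or by its owner. A sincere reclaimer belongs to $J$ by (T2). Therefore every good outside $E_h$ is open to $h$.

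(a) We show that $|B_h\cap E_h|\le k$ for all $h$. This holds for $h=1$, because $B_1\cap E_1\subseteq z_*$. The set does not grow at $h=i$.

Let $h$ be sincere and let $t=|C_h\cap E_h|$. Any good of $z_h\cap B_{h+1}$ is foreign to $h$, since own goods that she holds lie in $Z$. It is therefore worse than all of $C_h$. If she holds such a good, she also holds the $q_h-t$ goods of $C_h\setminus E_h$, which are open to her. Hence $|z_h\cap B_{h+1}|\le t$. In passing from $h$ to $h+1$, the set $B_h\cap E_h$ thus loses $t$ goods and gains at most $t$.

It follows that at least $k$ goods of $W_h$ are open to $h$. They are on her list by (T2), and (a) follows.

(b) We prove by induction that $z_h=C_h$ if $h$ is untouched, and $z_h\subseteq G_{h+1}$ if $h$ is touched. Assume this for all agents before $h$. Two facts follow.
\begin{enumerate}
\item[(i)] Every good of $B_h\setminus G_h$ lies outside $E_h$, and so is open to $h$.
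\item[(ii)] Every good outside $B_h\cup G_h$ lies in $C_{h'}$ for some $h'<h$. That agent is untouched, since otherwise $C_{h'}\subseteq G_h$. So she holds the good.
\end{enumerate}

If $h$ is untouched, then $h\notin J$ and her list contains no good of her own. Also $L_h\cap G_h=\emptyset$. By (i) and (ii), the goods of $L_h$ open to her are exactly those of $L_h\cap B_h=W_h$. Hence $z_h=C_h$.

If $h$ is touched and sincere, then by (a) each good of $z_h$ lies in $Z$ or in $L_h$. In the latter case (ii) places it in $G_h$ or in $L_h\cap B_h=W_h$. So $z_h\subseteq G_{h+1}$. If $h=i$, then $z_h\subseteq G_1$. This completes the induction.

Finally, let $h$ be sincere with $L_h\cap G_h=\emptyset$. A good that she proposes to and does not hold is foreign, so it lies in $L_h$ by (a). By (i) it is not in $B_h$. By (ii) it is held by an earlier untouched agent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
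Suppose that the scores are typical.

\begin{claim}\label{cla:settled}
The true profile $R$ is settled.
\end{claim}

\begin{proof}
All quotas are filled by Lemma~\ref{lem:compare}(a). Take $Z$ and $J$ as seeds. Order $M$ by putting the untouched agents first, then $J$, and then the rest, with each group in increasing order. By (T7) and Lemma~\ref{lem:compare}(b), agents in the first two groups envy only untouched agents of smaller index. By Observation~\ref{obs:da}(c), an agent in the third group envies only agents of smaller index and members of $J$. So envy is acyclic.

An agent of $M$ holds every own good that she prefers to a good in her bundle. By Observation~\ref{obs:ir}, IR can therefore fail for her only if she is short and holds $q_j$ goods of her own. Such an agent would be in $J_0$, contrary to (T4). Agent $n$ is regular by (T3) and (T6), so she prefers the pool to her endowment.
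\end{proof}

With Lemma~\ref{lem:settled}, this proves the statement about bundle sizes. Now fix an agent $i\in N$ and a report $R'_i$. Let $R'=(R'_i,R_{-i})$, and write
\[
b^*=\phi^r_i(R),\qquad b=\phi^r_i(R').
\]
If $i\in M$, then $b^*$ consists of her $q_i$ best goods of $A_i$, and they are all on her true list. If $i=n$, then her report does not affect the run and $b^*=Q(R)$.

Suppose first that $R'$ is settled. Then either $b$ is a subset of $A_i$ of size $q_i$, or $i=n$ and $b=b^*$. In neither case does she gain. So assume that $R'$ is not settled. In the next two claims, all terms from the definition of the rule refer to $R'$.

\begin{claim}\label{cla:repair}
There is a set $T_i$ of $O(\ell^4)$ agents, not depending on $R'_i$, that contains $T$. All the hypotheses of Lemma~\ref{lem:repair} hold, and $i$ receives no good of $X$ in Step~\ref{st:rest}.
\end{claim}

\begin{proof}
Let $h\ne i$. Both $Q(R_{-h})$ and $Q(R')$ are contained in the pool of the run without $h$ and $i$. By Observation~\ref{obs:da}(a), $Q(R')$ misses at most $2k$ goods of that pool. So by (T3) the list of $h$ contains at least $K$ goods of $Q(R')$. Thus every agent outside $J\cup\{i\}$ is regular.

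By Lemma~\ref{lem:compare}(a), sincere agents fill their quotas and propose only to goods they want. In particular, sincere reclaimers are in $J_0$. A keeper $j\ne i$ who is not a reclaimer entered $T$ by proposing to a good of another keeper. By (T5), that other keeper is $i$.

Every keeper is therefore $i$, a member of $J_0$, or an agent who wants a good of $\omega_i$. By (T1) there are $O(\ell^2)$ such agents. Let $T_i$ consist of these agents, agent $n$, and all agents who want a good owned by one of these agents. Then $T\subseteq T_i$ and $|T_i|=O(\ell^4)$. So $2k|T_i|\le K$.

Take as seeds the goods of $Z\cup z_*$ and the agents of $(J\cup T\cup\{i\})\cap M$. There are at most $4k\ell D$ seeds, so at most $4k\ell Du$ agents are touched. By Lemma~\ref{lem:compare}(b), untouched agents envy only untouched agents. Hence all members of $Y$ are touched, and
\[
|U|\le k|T|+4k^2\ell Du\le v .
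\]
By (T6), for each $x\in X$ some late agent other than $i$ prefers $x$ to all of $U$. This agent is regular. So $x$ has a recipient, and the recipient is a regular late agent.

It remains to show that $i$ is not a regular late agent. Suppose she is. Then no late agent lists a good of her own, either at $R$ or at $R'$. So at both profiles a late proposer never closes a good to an agent $h<n-H$. These earlier agents therefore make the same proposals and hold the same bundles at both profiles, and they envy only one another. At $R'$, the late agents and agent $n$ are regular. So the late agents fill their quotas and envy only agents of smaller index, and IR holds for them and for $n$. With Claim~\ref{cla:settled} this makes $R'$ settled, a contradiction.
\end{proof}

For a short agent $i$, let $\Gamma_i$ be the set of goods that, for at least one report of $i$, some other agent takes as a free good in Step~\ref{st:serve}. This set is determined by $R_{-i}$.

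\begin{claim}\label{cla:gain}
If $i$ prefers $b$ to $b^*$, then she is short and $b^*\subseteq\omega_i\cup\Gamma_i$.
\end{claim}

\begin{proof}
If $i\notin T$, then $b=z_i$ by Claim~\ref{cla:repair} and Lemma~\ref{lem:repair}(a). This is a subset of $A_i$ of size $q_i$, so she does not gain. Let $i\in T$. Then $b\subseteq F$ by Claim~\ref{cla:repair} and Lemma~\ref{lem:repair}(b). The size of $b$ is $|\omega_i|$ if $i$ is a keeper who is not plain, and $q_i$ otherwise.

We show that no good of $b$ is both on her true list and owned by another keeper. Suppose her true list contains a good owned by another keeper. Then she likes a good owned by a member of $J\setminus\{i\}$. By (T5), no keeper $j\ne i$ likes a good of $\omega_i$ or a good of any other keeper. Each such $j$ must then have entered $T$ as a reclaimer, so $j\in J_0$. Her list has at least $K$ pool goods, and by (T4) she is plain. The goods of $\omega_j\cap F$ were taken by $j$ herself, and they stay with her by Lemma~\ref{lem:repair}(c). So $b$ contains none of them.

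Thus every good of $b$ on the true list of $i$ lies in $\omega_i\cup Q(R')$.

Suppose $i=n$. Her true list contains no good of her own, and it contains more than $k\ge|b|$ goods of $b^*=Q(R')$. So the goods of $b$ on that list form a proper subset of the goods of $b^*$ on it, and she does not gain.

Suppose $i\in M$. By Observation~\ref{obs:da}(b), every good of $b$ is in $A_i$ or below her true list. So every good of $b\setminus b^*$ is worse than every good of $b^*$. She can gain only if $b$ properly contains $b^*$. This requires $|b|>q_i$, so she is a short keeper who is not plain. She took no free goods herself. Hence every good of $b^*\subseteq b$ is either her own or a free good taken by another agent.
\end{proof}

We now bound the sets in Claim~\ref{cla:gain}, still assuming that the scores are typical. Under any report of $i$, an agent who takes free goods belongs to $T_i$ and takes them from her $K$ best goods of $Q(R')$. By Observation~\ref{obs:da}(a), these are among her $K+k$ best goods of $Q(R_{-i})$. So $|\Gamma_i|\le|T_i|(K+k)\le K^2$.

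In the run without $i$, a good outside $A_i$ is held by an agent before $i$ or lies in $Z$. Since $i\le r$, this gives $|A_i|\ge n-r-|Z|\ge n/3$.

Consequently, if the scores are typical and the profile is manipulable, then for some short agent $i$ the following event occurs:
\[
|A_i|\ge n/3,\quad|\Gamma_i|\le K^2,\quad\text{and the $q_i$ best goods of $A_i$ under $R_i$ lie in $\omega_i\cup\Gamma_i$.}
\]
We estimate this event without conditioning on typicality. The sets $A_i$ and $\Gamma_i$ depend only on $R_{-i}$, so they are independent of the scores of $i$. By Observation~\ref{obs:order}, the event has probability $O(K^2/n)$ if $q_i=1$, and $O(K^4/n^2)$ if $q_i\ge2$. The sum over the short agents is $O(r_2K^2/n+K^4/n)$. Adding the bound of Lemma~\ref{lem:typical} proves the theorem.
\end{proof}

\section{Lower Bounds}

Two questions remain open. One is the exact exponent: with at least three goods per agent, the least probability of a manipulable profile lies between $\Omega(n^{-3})$ and $(\log n)^{O(1)}/n$. The other is whether a balanced rule can make this probability tend to zero. In this section we prove the lower bound, which applies to balanced and unbalanced rules alike, and then turn to TTC.

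The lower bound uses a configuration of two agents and three goods, of the kind behind the impossibility theorems in \cite{Sonmez,Todo}. What matters here is that it works whatever the rest of the economy looks like.

\begin{theorem}\label{thm:lower}
Fix $k$ and $\Delta$. Suppose that every agent owns between $1$ and $k$ goods, that at least half of the agents own two or more, and that $R$ is $\Delta$-smooth. Under any PE and IR rule, with probability $\Omega(n^{-3})$, some agent has a beneficial misreport that can be found in polynomial time using one evaluation of the rule.
\end{theorem}

\begin{proof}
Let $i$ own $\alpha$ and $\beta$, and let $j\ne i$ own $\gamma$. Let $\mathcal E_{ij}$ be the event that the ranking of $i$ begins $(\gamma,\alpha)$ and the ranking of $j$ begins $(\alpha,\beta,\gamma)$. On this event, we claim that one of the two agents gains by reporting a ranking that begins $(\alpha,\gamma,\beta)$.

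Suppose $i$ makes this report. By IR she receives $\alpha$ and at least one of $\gamma,\beta$. Also by IR, $j$ receives at least one of $\alpha,\beta,\gamma$. If $i$ did not receive $\gamma$, she would hold $\beta$ and $j$ would hold $\gamma$. Exchanging these two goods would benefit both, contrary to PE. So $i$ receives both $\alpha$ and $\gamma$, her two best goods.

Suppose instead that $j$ makes the report. By IR, each of the two agents receives one of $\alpha,\gamma$. By PE it is $j$ who receives $\alpha$, her best good.

At the true profile, at least one of the two agents does not receive $\alpha$. That agent gains from the misreport, and one evaluation of the rule identifies her.

To estimate the probability, put $t_3=1/(2\Delta m)$, $t_2=t_3/(2\Delta^2)$, $t_1=t_2/(2\Delta^2)$ and $t_0=0$. A score lies in $(t_{s-1},t_s]$ with probability at least $t_s/(2\Delta)=\Omega(1/m)$. With probability at least $1/2$, all the remaining scores of the agent exceed $t_3$. Hence $\Pr[\mathcal E_{ij}]=\Omega(n^{-5})$.

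Let $i$ range over $\lfloor n/2\rfloor$ agents who own at least two goods, and let $j$ range over the other agents. Fix $\alpha,\beta$ for each $i$ and $\gamma$ for each $j$. Two different events $\mathcal E_{ij}$ are disjoint if they share an agent, and independent otherwise. The number of events that occur therefore has mean $\mu=\Omega(n^{-3})$ and second moment at most $\mu+\mu^2$. By the Cauchy--Schwarz inequality, it is positive with probability at least $\mu/(1+\mu)$.
\end{proof}

Finally, we show that a change of rule is needed to obtain a vanishing probability.

\begin{proposition}\label{prop:ttc}
Let $n\ge6$, let every agent own exactly $k\ge2$ goods, and let the lexicographic profile be uniformly random. Under TTC from $\omega$, each agent gains by interchanging her two best goods with probability at least $1/(1200k)$.
\end{proposition}

\begin{proof}
Consider agent 1. With probability at least $1/2$ her best good $\alpha$ and her second best good $\beta$ are both foreign. Fix such a ranking. Let $j\ne1$ be an agent who owns neither good, and condition on $\beta$ being the best good of $j$.

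Run TTC by growing a path of agents from agent 1. The last agent on the path names her best remaining good. If its owner is not on the path, we append the owner. Otherwise we execute the resulting cycle, and cut the path back to the first agent whose named good has been removed.

An agent names a good only when all the goods she named earlier are gone. So every good named by an agent other than 1 is uniform among the remaining goods, except that $j$ names $\beta$ if it remains. Agent 1 trades only when the whole path does. Hence she never obtains a good that another agent has named.

Call the following goods \emph{critical}: the remaining goods of $\omega_1$, those of $\alpha,\beta$ that agent 1 has not yet obtained, and, while $\beta$ remains, the goods of $\omega_j$. If a good of $\omega_j$ is named while $\beta$ remains, then $j$ names $\beta$ next. So, under either order of $\alpha$ and $\beta$, agent 1 obtains both if and only if the first two critical goods named by other agents belong to $\omega_1$. As long as this is still possible, each critical good is equally likely to be the next one they name. She therefore obtains both goods with probability
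\[
\frac{k}{2k+2}\cdot\frac{k-1}{2k}\ \text{ if she is truthful,}\qquad
\frac{k}{2k+2}\cdot\frac{k-1}{k}\ \text{ if she interchanges them.}
\]
The difference is $(k-1)/(4k+4)\ge1/12$. So, under our conditioning, the interchange is beneficial with probability at least $1/12$.

Now drop the conditioning on $j$. Let $\nu$ be the number of agents other than 1 who own neither good and rank $\beta$ first. It is binomial, with mean $\mu$ between $1/(2k)$ and $1/k$, so $\E[\nu^2]\le2\mu$. If $\mathcal B$ is the event that the interchange is beneficial, we have shown that $\E[\nu\mathbf 1_{\mathcal B}]\ge\mu/12$. The Cauchy--Schwarz inequality gives $\Pr[\mathcal B]\ge\mu/288\ge1/(576k)$. Multiplying by the initial factor $1/2$ completes the proof.
\end{proof}

\end{document}
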